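# The Statistical and Computational Price of Data Contamination in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy distributionally robust optimization (DRO) loses when an adversary corrupts an $\epsilon$-fraction of the training data. The answer covers every law-invariant ambiguity set (including $f$-divergence balls, CVaR and spectral risks), Wasserstein balls of every order, and their compositions. It holds for general convex losses under any Orlicz tail bound. We give two explicit rates, each tight up to absolute constants. The first is the minimax excess risk. The second is attained with sample size linear, and running time polynomial, in the dimension $d$. In the statistical query model, improving on it takes nearly $d^2$ samples or exponentially many queries. Comparing the two rates shows which ambiguity sets have an information–computation gap. CVaR has one, while $\chi^2$ and Kullback–Leibler balls do not.

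## 1 Introduction

DRO protects a model against a shift between training and deployment. Given a reference distribution $P_0$ and an ambiguity set $\mathcal U(P_0)$ of possible test distributions, one solves
$$\min_{w\in\mathcal W}F(w),\qquad F(w)=\sup_{Q\in\mathcal U(P_0)}\mathbb E_{\xi\sim Q}[\ell(w;\xi)].\tag{1}$$
The worst-case distribution emphasizes samples with large loss, so it also emphasizes outliers. Li, Diakonikolas and Diakonikolas [LDD25] therefore posed the problem of solving (1) for the clean distribution $P_0$ from corrupted data.

**Definition 1.1 (Strong contamination).** Let $0<\epsilon<1/2$. A sample of size $N$ is *$\epsilon$-corrupted* if it is produced by an adversary who sees $N$ independent draws from $P_0$ and changes at most $\epsilon N$ of them.

They obtained error $O(\sqrt\epsilon)$ in polynomial time for Wasserstein-1 balls and convex Lipschitz generalized linear models, and left other ambiguity sets open. In their setting the supremum in (1) collapses to a regularizer, so the shift never interacts with the outliers. For most ambiguity sets it does. This leads to the following question.

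> *For a given ambiguity set, how much accuracy do the outliers cost, and how much more do they cost an efficient algorithm?*

We answer both parts. Suppose first that the test distribution is a reweighting of $P_0$. Write $\mathcal R(X)$ for the worst-case expectation of a random variable $X$, and let $\|\cdot\|$ be the norm in which tails are bounded. With $G$ an independent standard normal, define
$$\omega(\epsilon)=\sup\{\mathcal R(Zs):\ Z\ge0,\ \|Z\|\le1,\ s\in\{0,1\},\ \mathbb Es^2\le\epsilon\},$$
$$\gamma(\epsilon)=\sup\{\mathcal R(Zs):\ Z\ge 0,\ \|ZG\|\le1,\ s\in[0,1],\ \mathbb Es^2\le\epsilon\}.\tag{2}$$

**Theorem 1.2 (Main Theorem, informal; see Theorem 3.2).** *Let the loss be nonnegative and convex on the unit ball of $\mathbb R^d$. Suppose its values and the one-dimensional marginals of its subgradients have norm at most $1$. For every law-invariant ambiguity set:*

1. *The minimax excess risk is $\Theta(\omega(\epsilon))$.*
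2. *Excess risk $O(\omega(\epsilon)+\gamma(\epsilon))$ is attainable with sample size linear in $d$ and time polynomial in $d$.*
3. *A statistical query algorithm that beats this rate needs $d^{2-o(1)}$ samples or $2^{d^{\Omega(1)}}$ queries.*

*A Wasserstein perturbation adds the same explicit term to both rates.*

The table evaluates the two rates as $\epsilon\to0$; see Appendix A. Its constants depend on $k$, $\beta$ and the divergence radius. In every row the running time is polynomial in $d$ and $1/\epsilon$.

| Ambiguity set | Tails | Minimax rate | Efficient rate |
|---|---|---|---|
| CVaR at level $\alpha\ge\epsilon$ | $k\ge2$ moments | $\epsilon^{1-1/k}/\alpha$ | $\sqrt\epsilon\,\alpha^{-1/2-1/k}$ |
| CVaR at level $\alpha\ge\epsilon$ | subgaussian | $\frac\epsilon\alpha\sqrt{\log(1/\epsilon)}$ | $\frac\epsilon\alpha\sqrt{\log(1/\epsilon)}+\sqrt{\epsilon/\alpha}$ |
| $\chi^2$ ball | $k>2$ moments | $\epsilon^{1/2-1/k}$ | the same |
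| Cressie–Read ball of order $\beta$ | $k$ moments, $a=1-\frac1\beta-\frac1k>0$ | $\epsilon^a$ | $\epsilon^{\min\{a,1/2\}}$ |
| Kullback–Leibler ball | subgaussian | $1/\sqrt{\log(1/\epsilon)}$ | the same |
| Wasserstein-$p$ ball of radius $\rho$ | $k\ge2$ moments | $\epsilon^{1-1/k}+\rho\epsilon^{1-1/p}$ | $\sqrt\epsilon+\rho\epsilon^{1-1/p}$ |

The higher moments need no sum-of-squares certificates. In ordinary robust mean estimation, uncertified higher moments are not known to improve the exponent of $\epsilon$ in any efficient dimension-free guarantee [HT26]. Here a large enough ambiguity set lets an efficient algorithm use them optimally.

### 1.1 Technical Overview

**Filtering after reweighting.** A gradient of $F$ has the form $\mathbb E[qg]$, where $g$ is a sample gradient and $q$ is the worst-case likelihood ratio. The key lemma of [LDD25] says that a stable set stays stable under arbitrary bounded weights. Our weights are unbounded. For a $\chi^2$ ball, outliers at distance $\epsilon^{-1/2}$ pass a covariance test and can then receive weight $\epsilon^{-1/2}$, which moves the gradient by a constant. We therefore compute the weights first and filter the vectors $q_ig_i$. We prove that this works for all feasible weights simultaneously.

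**Two scales.** A filter based on the top eigenvalue does not reach the rate in Theorem 1.2 for light tails. We instead control the average of the top $m$ eigenvalues, and treat those $m$ directions by linear programming. A random direction in an $m$-dimensional space sees a fixed vector as roughly its normalized length times a Gaussian. This produces the factor $G$ in (2).

**A hard instance for every ambiguity set.** The usual hard instances hide a small shift of the mean under noise of constant variance. A risk-averse objective penalizes that noise, and the penalty can outweigh the gain from finding the hidden direction. We make the clean data almost noiseless along the hidden direction. We then let the corruption rate vary from sample to sample as $s^2$, where $(Z,s)$ nearly attains $\gamma(\epsilon)$.

## 2 Preliminaries

We write $|v|$ for the Euclidean norm and $C$ for absolute constants. Random variables live on an atomless probability space, and $G$ is always an independent standard normal. We identify $z\in\mathbb R^N$ with the random variable $z_I$, where $I$ is uniform on $[N]$, and write $\mathbb E_N[z]=\frac1N\sum_iz_i$.

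Tails are measured by a convex, strictly increasing $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(1)=1$, through the norm
$$\|Z\|_\Psi=\inf\{t>0:\mathbb E\Psi(|Z|/t)\le1\}.$$
The choice $\Psi(t)=t^k$ gives the $k$-th moment, and $\Psi(t)=(e^{t^2}-1)/(e-1)$ gives the subgaussian norm. By Jensen's inequality, $\|Z\|_\Psi\le2\|ZG\|_\Psi$.

### 2.1 Law-invariant risk

**Definition 2.1.** A *reweighting set* is a convex set $\mathcal Q$ of nonnegative random variables with mean one that contains the constant $1$ and is closed under equality in law. Its risk functional is $\mathcal R(X)=\sup_{q\in\mathcal Q}\mathbb E[qX]$.

Examples are $\{\mathbb Ef(q)\le\rho'\}$ for an $f$-divergence and $\{q\le1/\alpha\}$ for CVaR. The functional $\mathcal R$ is monotone, subadditive and positively homogeneous.

**Fact 2.2 (Hardy–Littlewood; see [FS16, Section 4.5]).** *Let $H_q(u)$ be the integral over $[0,u]$ of the decreasing rearrangement of $q$. For $X\ge0$,*
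$$\mathcal R(X)=\sup_{q\in\mathcal Q}\int_0^\infty H_q(\Pr[X>u])\,du.$$
*Moreover, $\mathcal R(\mathbb E[X\mid\mathcal G])\le\mathcal R(X)$ for every $\sigma$-field $\mathcal G$.*

Let $h(u)=\sup_qH_q(u)$. This is the largest test probability of an event with reference probability $u$, so $u\le h(u)\le1$. Each $H_q$ is concave and vanishes at zero. Hence, for $j\ge1$,
$$0\le X\le1,\quad\mathbb EX\le j\epsilon\quad\Longrightarrow\quad\mathcal R(X)\le j\,h(\epsilon).\tag{3}$$

Let $\mathcal Q_N$ consist of all $q\in\mathbb R_+^N$ such that $\mathbb E_N[qz]\le\mathcal R(z)$ for every $z\in\mathbb R_+^N$. *Worst-case weights* for $z$ are an element of $\mathcal Q_N$ attaining equality. Computing them is the usual inner problem of empirical DRO.

### 2.2 Sampling and optimization

**Fact 2.3 (Relative VC inequality; see [BBL05, Theorem 5.1]).** *Fix a class of sets with VC dimension $D\ge 1$, and let $\eta\in(0,1)$. Suppose $N\ge C(D\log(2/\eta)+\log(1/\tau))/\eta$. With probability $1-\tau$, the empirical measure $P_N$ of $N$ independent draws from $P$ satisfies*
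$$|P_N(A)-P(A)|\le\sqrt{\eta P(A)}+\eta$$
*for all sets $A$ in the class. In particular, $P_N(A)\le2P(A)+2\eta$.*

**Fact 2.4 (Adaptive gradient descent [Ora19, Section 4.2]).** *Let $\mathcal W$ be a closed convex subset of the unit ball and let $u_1\in\mathcal W$. For arbitrary vectors $z_j$, put*
$$u_{j+1}=\operatorname{Proj}_{\mathcal W}\Big(u_j-\sqrt2\,z_j\big/\big(\textstyle\sum_{i\le j}|z_i|^2\big)^{1/2}\Big),$$
*with $0/0=0$. Then $\sum_{j\le J}z_j\cdot(u_j-u)\le3(\sum_{j\le J}|z_j|^2)^{1/2}$ for every $u\in\mathcal W$.*

## 3 Data-Contaminated DRO: General Ambiguity Sets and Problem Formulation

### 3.1 Model and Main Theorem

A sample is a pair $\xi=(x,y)$ with $x$ in a Euclidean space. The transport cost is $c(\xi,\xi')=|x-x'|$ if $y=y'$, and is infinite otherwise. Fix a reweighting set $\mathcal Q$, an order $p\in[1,\infty]$ and a radius $\rho\ge0$. With $\xi\sim P_0$, the test distribution may reweight and then move the samples:
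$$\mathcal U(P_0)=\{Q:\ W_p(Q,P_q)\le\rho\text{ for some }q\in\mathcal Q\},\qquad P_q(A)=\mathbb E[q\,\mathbb 1\{\xi\in A\}].$$
Taking $\rho=0$ gives the law-invariant ambiguity sets. Taking $\mathcal Q=\{1\}$ gives Wasserstein balls.

**Assumption 3.1.** The domain $\mathcal W$ is a closed convex subset of the unit ball of $\mathbb R^d$. For each $\xi$, the loss $\ell(\cdot;\xi)$ is nonnegative and convex, with a measurable subgradient $g(w;\xi)$. There is a vector field $b(w;\xi)$ such that the following hold for all $w\in\mathcal W$.

1. Under $P_0$, $\|\ell(w;\xi)\|_\Psi\le\sigma$, and $\|v\cdot b(w;\xi)\|_\Psi\le\sigma$ for all unit vectors $v$.
2. If $\rho=0$, then $b=g$. If $\rho>0$, then for all $\xi,\xi'$ we have $|\ell(w;\xi)-\ell(w;\xi')|\le\zeta c(\xi,\xi')$, and $g(w;\xi')$ is within distance $\zeta c(\xi,\xi')$ of the segment $[-b(w;\xi),b(w;\xi)]$.

When $\ell$ and $g$ are $\zeta$-Lipschitz in $x$, take $b=g$. For a generalized linear loss $\phi(w\cdot x,y)$ with $\phi(\cdot,y)$ convex and $\zeta$-Lipschitz, take $b=\zeta x$. No smoothness in $w$ is assumed, and other bounded domains reduce to this one by scaling.

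An algorithm may evaluate $\ell$, $g$ and $b$, project onto $\mathcal W$, and compute worst-case weights. If $\rho>0$, it may also solve the single-sample problem (5) below, which is one-dimensional for generalized linear losses. These are the operations used to solve DRO on clean data. The parameters of the model are known.

Define $\omega$ and $\gamma$ by (2) with the norm $\|\cdot\|_\Psi$. We assume $\omega(1)<\infty$, since otherwise Assumption 3.1 places no bound on $F$. Call $s$ *admissible* if $0\le s\le1$ and $\mathbb Es^2\le\epsilon$. From now on $h$, $\omega$ and $\gamma$ without an argument are evaluated at $\epsilon$. Testing with indicators and splitting events gives
$$\epsilon\le\Psi^{-1}(1/\epsilon)\,h\le\omega,\qquad\omega(ju)\le j\,\omega(u)\quad(j\in\mathbb N),\qquad\omega(1)\le2\omega/\epsilon.\tag{4}$$
The two rates are
$$\mathrm{Stat}=\sigma\omega+\zeta\rho\,h^{1-1/p},\qquad\mathrm{Comp}=\mathrm{Stat}+\sigma\gamma.$$

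**Theorem 3.2.** *For all $\mathcal Q,p,\rho,\Psi,\sigma,\zeta$ and $\epsilon<1/2$, the following hold with absolute constants. Excess risk means $F(\hat w)-\min_{\mathcal W}F$, and all instances satisfy Assumption 3.1.*

**(a)** *There is an estimator that uses $O((d\log(1/\epsilon)+\log(1/\tau))/\epsilon^2)$ $\epsilon$-corrupted samples and has excess risk $O(\mathrm{Stat})$ with probability $1-\tau$.*

**(b)** *For every sample size and every estimator, some instance forces excess risk $\Omega(\mathrm{Stat})$ with probability at least $1/3$.*

**(c)** *There is an algorithm that uses $N=2^{O(m)}(d\log(1/\epsilon)+\log(1/\tau))/\epsilon^2$ $\epsilon$-corrupted samples, runs in time $\mathrm{poly}(N)$, and has excess risk $O(\mathrm{Comp})$ with probability $1-\tau$. The integer $m$ depends only on $\Psi$ and $\epsilon$. It is $O(k)$ for $k$-th moments and $O(\log(1/\epsilon))$ for subgaussian tails. For $k$-th moments and $\rho=0$, it suffices to take $N=2^{O(k)}\,\widetilde O((d+\log(1/\tau))/\epsilon)$.*

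**(d)** *Let $0<\delta<1/2$ and $d\ge(\epsilon\delta)^{-C/\delta}$. For every statistical query algorithm making at most $\exp(d^{\delta/2}/16)$ queries of tolerance $d^{-1+\delta}$, some instance forces excess risk $\Omega(\mathrm{Comp})$ with probability at least $1/3$.*

In (d), the algorithm submits functions with values in $[-1,1]$. It receives their expectations, up to the tolerance, under a distribution within total variation distance $\epsilon$ of $P_0$. Tolerance $d^{-1+\delta}$ corresponds to $d^{2-2\delta}$ samples.

### 3.2 Related Models

The theorem of [LDD25] concerns $\mathcal Q=\{1\}$, bounded covariance and $p=1$, for losses where transport acts as a regularizer. That structure removes the transport term from the rate; see Section 4.3. It also lets them avoid any assumption on the labels, whereas we bound the tails of the loss values.

Zhai, Dan, Kolter and Ravikumar [ZDKR21] found the minimax exponents of $\epsilon$ for CVaR and $\chi^2$ balls under moment bounds. Their guarantees concern the minimizer of a nonconvex population objective, and [LDD25] point out that their algorithm need not find it. Gao, Lowy, Zhou and Wright [GLZW25] obtain the optimal $\sqrt\epsilon$ rate for convex losses with bounded gradient covariance and no distribution shift. We know of no earlier matching computational lower bound for a nontrivial reweighting set.

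### 3.3 Removing the Transport Step

We reduce to problems of the following form.

**Definition 3.3.** A *split instance* with parameters $(\sigma,M)$ has objective $\mathcal R(\ell(w;\xi))$. Its loss is nonnegative and convex, and a subgradient is supplied as a sum $g(w;\xi)+r(w;\xi)$ with $|r|\le M$ everywhere. Under $P_0$, for all $w$ and all unit vectors $v$,
$$\|(\ell(w;\xi)-M)_+\|_\Psi\le\sigma,\qquad\|v\cdot g(w;\xi)\|_\Psi\le\sigma.$$

If $\rho=0$, the original problem is a split instance with $M=0$. Otherwise set $t=\rho h^{-1/p}$ and $M=\zeta t$, so that $Mh=\zeta\rho h^{1-1/p}$. Define
$$\ell^\lambda(w;\xi)=\max_{\xi':\,c(\xi,\xi')\le t}\{\ell(w;\xi')-\lambda c(\xi,\xi')^p\}.\tag{5}$$

**Lemma 3.4.** *Each $\ell^\lambda$ with $\lambda\ge0$ defines a split instance with parameters $(\sigma,M)$. If $p=\infty$, then $F(w)=\mathcal R(\ell^0(w;\xi))$. If $p<\infty$, there is an explicit set $\Lambda$ of size $O(1/\epsilon)$ such that, for all $w$,*
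$$\Big|F(w)-\min_{\lambda\in\Lambda}\{\lambda\rho^p+\mathcal R(\ell^\lambda(w;\xi))\}\Big|\le Mh.$$

*Proof.* The function $\ell^\lambda$ is convex in $w$, and $\ell\le\ell^\lambda\le\ell+M$. If $\xi'$ attains (5), then $g(w;\xi')$ is a subgradient. Split it into its projection onto $[-b(w;\xi),b(w;\xi)]$ and a remainder, which has norm at most $M$. The claim for $p=\infty$ is immediate.

Let $p<\infty$, and let $F_t$ be the objective when moves longer than $t$ are forbidden. Cancelling such moves loses at most $\zeta\,\mathbb E[qc\,\mathbb 1\{c>t\}]\le\zeta\rho^pt^{1-p}=Mh$. Thus $F-Mh\le F_t\le F$.

We now use the standard Lagrangian argument [GK23]. Fix $w$ and $q$, and let $V(u)$ be the best value attainable with moves of length at most $t$ and $\mathbb E[qc^p]\le u$. The function $V$ is nondecreasing, and it is concave because moves may be randomized. Since $V(\rho^p)-V(0)\le\zeta\rho$, it has a supergradient in $[0,\zeta\rho^{1-p}]$ at $\rho^p$. Also $\sup_u\{V(u)-\lambda u\}=\mathbb E[q\ell^\lambda]$. Hence
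$$F_t(w)=\sup_{q\in\mathcal Q}\ \min_{0\le\lambda\le\zeta\rho^{1-p}}\{\lambda\rho^p+\mathbb E[q\ell^\lambda]\}.$$
The expression is affine in $q$, and convex and continuous in $\lambda$. The minimax theorem therefore exchanges the two operations. Rounding $\lambda\rho^p$ up to a multiple of $\epsilon\zeta\rho$ increases the value by at most $\epsilon\zeta\rho\le Mh$. ∎

### 3.4 Inexact Reweighted Gradient Oracle

We first choose $m$. Define
$$\Psi_m(z)=\mathbb E\big[\min\{\Psi(z|G|),2^m/\epsilon\}\,\mathbb 1\{|G|\le\sqrt m\}\big].$$

**Lemma 3.5.** *There are $m$ and $z_0$, depending only on $\Psi$ and $\epsilon$, with $\Psi_m(z_0)\ge1/\epsilon$ and the following property. If $Z\ge0$ and $\mathbb E\Psi_m(Z)\le6$, then for every admissible $s$,*
$$\mathcal R(Z\,\mathbb 1\{Z<z_0\}\,s)\le C(\omega+\gamma).$$
*One can take $m=\lceil5k\rceil$ for $k$-th moments and $m=O(\log(1/\epsilon))$ for subgaussian tails.*

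*Proof.* Since $\mathcal R(\epsilon s)\le\epsilon\le\omega$, it suffices to find $Z'\ge0$ with $Z\mathbb 1\{Z<z_0\}\le Z'+\epsilon$ and $\|Z'G\|_\Psi\le C$.

*General $\Psi$.* As $m\to\infty$, $\Psi_m(z)$ increases to $\Psi_\infty(z)=\mathbb E\Psi(z|G|)\in[0,\infty]$. Let $z_0$ be the least multiple of $\epsilon$ with $\Psi_\infty(z_0)>1/\epsilon$. Choose $m$ so that $\Psi_m(z_0)\ge1/\epsilon$, and so that $\Psi_m\ge\Psi_\infty/2$ at the finitely many smaller multiples of $\epsilon$. Let $Z'$ be $Z\mathbb 1\{Z<z_0\}$ rounded down to a multiple of $\epsilon$. Then $\mathbb E\Psi(Z'|G|)\le12$, so $\|Z'G\|_\Psi\le12$.

*Moments.* We have $\Pr[\sqrt k\le|G|\le2\sqrt k]\ge e^{-3k}\ge2^{-m}$. Therefore $\Psi_m(z)\ge\min\{(e^{-3}\sqrt k\,z)^k,1/\epsilon\}$. Let $z_0$ make these two terms equal, and put $Z'=Z\mathbb 1\{Z<z_0\}$. Then $\|Z'G\|_k\le\sqrt k\,\|Z'\|_k\le6e^3$.

*Subgaussian tails.* Here $\Psi_m(1)\ge\Psi(\sqrt m/2)\Pr[\sqrt m/2\le|G|\le\sqrt m]=e^{m/8-O(\log m)}$. Take $z_0=Z'=1$ and use $\|G\|_\Psi\le2$. ∎

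Call $g_1,\dots,g_N\in\mathbb R^d$ *good* if some $\mathcal I\subseteq[N]$ with $|\mathcal I|\ge(1-\epsilon)N$ satisfies
$$\frac1N\sum_{i\in\mathcal I}\min\{\Psi(|v\cdot g_i|/\sigma),\,2^m/\epsilon\}\le4\qquad\text{for all }|v|\le1.\tag{6}$$
For the rest of this section, fix a good sequence and an arbitrary $q\in\mathcal Q_N$. Put $T_0=\sigma\Psi^{-1}(1/\epsilon)$. Let $[v\cdot g_i]$ denote $v\cdot g_i$ clipped to the interval $[-T_0|v|,T_0|v|]$, and define
$$\mu(v)=\mathbb E_N\big[q\,[v\cdot g]\big].$$
By (6) and Markov's inequality, at most $5\epsilon N$ entries are clipped for each $v$.

**Lemma 3.6.** *There is a vector $g^\circ$ with $|g^\circ\cdot v-\mu(v)|\le120\,\sigma\omega|v|$ for all $v$.*

*Proof.* The function $\mu$ is odd and homogeneous, and $|\mu(v)|\le T_0|v|$. An index contributes to $\mu(u+v)-\mu(u)-\mu(v)$ only if one of its three entries is clipped. By (3) and (4),
$$|\mu(u+v)-\mu(u)-\mu(v)|\le K(|u|+|v|),\qquad K=30T_0h\le30\sigma\omega.$$
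Let $\mathcal C$ be a finite symmetric set of unit vectors containing a basis. Linear programming duality gives
$$\min_{g'}\max_{v\in\mathcal C}|\mu(v)-g'\cdot v|=\max\{\mathbb E\mu(X):\ X\text{ a random element of }\mathcal C,\ \mathbb EX=0\}.$$
For such an $X$, let $S_n$ be the sum of $2^n$ independent copies, and put $e_n=2^{-n}\mathbb E\mu(S_n)$. Since $\mathbb E|S_n|\le2^{n/2}$, we have $|e_{n+1}-e_n|\le K2^{-n/2}$ and $e_n\to0$. Thus $\mathbb E\mu(X)=e_0\le4K$. Compactness gives one vector that works for every $\mathcal C$. ∎

For $a\in[0,1]^N$, write $\Sigma_a=\mathbb E_N[aq^2gg^\top]$. Let $\lambda_{[m]}(\Sigma_a)$ be the average of its $m$ largest eigenvalues.

**Lemma 3.7 (Filtering under arbitrary feasible weights).** *If $d>m$, some $a\in[0,1]^N$ satisfies*
$$\mathbb E_N[1-a]\le8\epsilon,\qquad\lambda_{[m]}(\Sigma_a)\le C\sigma^2(\omega+\gamma)^2/\epsilon.$$

*Proof.* Let $R=3C\sigma(\omega+\gamma)/\epsilon$, with $C$ from Lemma 3.5. We have $\lambda_{[m]}(\Sigma)=\max_X\langle X,\Sigma\rangle$, where $X$ ranges over matrices with $0\preceq X\preceq I/m$ and $\operatorname{tr}X=1$. By the minimax theorem,
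$$\min_a\Big\{\mathbb E_N[1-a]+\frac{\lambda_{[m]}(\Sigma_a)}{R^2}\Big\}=\max_X\ \mathbb E_N\min\Big\{1,\frac{q^2Z^2}{R^2}\Big\},\qquad Z_i=\sqrt{g_i^\top Xg_i}.\tag{7}$$
It suffices to bound the right side by $8\epsilon$.

Fix $X$ and draw $u\sim\mathcal N(0,X)$. For an index with $Z_i>0$, put $G_i=u\cdot g_i/Z_i$ and write
$$u=G_i\,Xg_i/Z_i+u'.$$
Here $G_i$ is standard normal, $u'$ is independent of $G_i$, and $\mathbb E|u'|^2\le1$. Moreover, $|Xg_i|/Z_i\le m^{-1/2}$. So for any value of $G_i$ with $|G_i|\le\sqrt m$, the conditional probability of $|u|\le3$ is at least $3/4$. Apply (6) to $v=u/3$ on this event and take expectations:
$$\frac1N\sum_{i\in\mathcal I}\Psi_m\Big(\frac{Z_i}{3\sigma}\Big)\le\frac{16}3\le6.$$

Let $Y_i=Z_i\mathbb 1\{i\in\mathcal I,\ Z_i<3\sigma z_0\}$. By Markov's inequality, $Y$ and $Z$ differ on at most $7\epsilon N$ indices. By Lemma 3.5, $\mathcal R(Ys)\le\epsilon R$ for every admissible $s$.

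Now take $s=\min\{1,qY/R\}$ and $e=\mathbb E_N[s^2]$. If $e>\epsilon$, then $s\sqrt{\epsilon/e}$ is admissible, and
$$Re\le\mathbb E_N[qYs]\le\mathcal R(Ys)\le R\sqrt{e\epsilon}<Re.$$
This is a contradiction, so $e\le\epsilon$. The right side of (7) is therefore at most $8\epsilon$. ∎

**Algorithm 1: ReweightedMean$(g_1,\dots,g_N;q)$**

1. If $d\le m$, set $V=\mathbb R^d$ and $a=0$. Otherwise minimize $\lambda_{[m]}(\Sigma_a)$, to within a factor of two, over $a\in[0,1]^N$ with $\mathbb E_N[1-a]\le8\epsilon$. Let $V$ be the span of the top $m$ eigenvectors of $\Sigma_a$.
2. Take a $1/2$-net $\mathcal C$ of the unit sphere of $V$, of size $2^{O(m)}$. Find $g_V\in V$ minimizing $\max_{v\in\mathcal C}|g_V\cdot v-\mu(v)|$.
3. Return $\hat g=g_V+\operatorname{Proj}_{V^\perp}\mathbb E_N[aqg]$.

Step 1 is a semidefinite program and Step 2 is a linear program. The running time is $\mathrm{poly}(N,d,2^m)$.

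**Proposition 3.8.** *For every good sequence and every $q\in\mathcal Q_N$, the output satisfies*
$$|\hat g\cdot v-\mu(v)|\le C\sigma(\omega+\gamma)|v|\qquad\text{for all }v.$$

*Proof.* By Lemma 3.6, the optimum in Step 2 is at most $120\sigma\omega$. Hence $|(g_V-g^\circ)\cdot v|\le240\sigma\omega$ on the net, and $|g_V-\operatorname{Proj}_Vg^\circ|\le480\sigma\omega$.

For a unit vector $v\perp V$, let $B$ be its set of clipped indices. Then
$$|\hat g\cdot v-\mu(v)|\le\mathbb E_N\big[aq|v\cdot g|\mathbb 1_B\big]+T_0\,\mathbb E_N[q(1-a)]\le\sqrt{5\epsilon\,v^\top\Sigma_av}+8T_0h,$$
by Cauchy–Schwarz and (3). Since $v^\top\Sigma_av\le\lambda_{[m]}(\Sigma_a)$, Lemma 3.7 bounds this by $C\sigma(\omega+\gamma)$.

Together with Lemma 3.6, these estimates give $|\hat g-g^\circ|\le C\sigma(\omega+\gamma)$. One more application of that lemma proves the claim. ∎

## 4 Algorithm and Analysis

### 4.1 Upper Bounds

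Fix a split instance, let $F$ be its objective, and put
$$T=T_0+M,\qquad\Delta_0=\sigma\omega+Mh,\qquad\Delta=\Delta_0+\sigma\gamma.$$
By (4), $T\epsilon\le Th\le\Delta_0$. The subgradient inequality shows that $F$ is Lipschitz with constant $\sigma\omega(1)+M\le2\Delta_0/\epsilon$. Let $w^*$ be a minimizer.

Given the corrupted samples $\xi_1,\dots,\xi_N$, define
$$\bar\ell_i(w)=\min\{\ell(w;\xi_i),T\},\qquad\hat F(w)=\mathcal R(\bar\ell(w)).$$

As in [GLZW25], we query only points of a fixed grid. Let $\operatorname{rnd}(u)$ round $u$ to the lattice $(\epsilon/\sqrt d)\mathbb Z^d$ and then project onto $\mathcal W$. For $u\in\mathcal W$ we have $|\operatorname{rnd}(u)-u|\le\epsilon$. A volume comparison shows that $\mathcal N=\operatorname{rnd}(\mathcal W)$ has at most $(9/\epsilon)^d$ points.

**Algorithm 2: Reweight, filter, descend**

Choose any $u_1\in\mathcal W$. For $j=1,\dots,J=\lceil\epsilon^{-2}\rceil$:

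1. Set $w_j=\operatorname{rnd}(u_j)$, and compute worst-case weights $q$ for $\bar\ell(w_j)$.
2. Set $z_j=\text{ReweightedMean}\big((g(w_j;\xi_i))_i;q\big)+\frac1N\sum_iq_ir(w_j;\xi_i)$.
3. Obtain $u_{j+1}$ by the update in Fact 2.4.

Return the iterate $\hat w\in\{w_1,\dots,w_J\}$ with the smallest value of $\hat F$.

**Lemma 4.1.** *Let $\eta\le\epsilon$ and $N\ge C(d\log(2/\eta)+\log(1/\tau))/\eta$. With probability $1-\tau$, the following hold for every corruption and all $w\in\mathcal N\cup\{w^*\}$.*

1. *At most $5\epsilon N$ of the losses $\ell(w;\xi_i)$ exceed $T$.*
2. *If $\eta\le2^{-m}\epsilon$, the sequence $(g(w;\xi_i))_i$ is good.*
3. *If $\eta\le\epsilon^2$, then $|\hat F(w)-F(w)|\le4\Delta_0$.*
4. *If $M=0$, $\Psi(t)=t^k$ and $\eta\le\epsilon/(k\ln^2(e/\epsilon))$, then $|\hat F(w)-F(w)|\le4\Delta$.*

*Proof.* For fixed $w$, the sets $\{\ell(w;\cdot)>u\}$ and $\{|v\cdot g(w;\cdot)|>u\}$ form a class of VC dimension $O(d)$. Apply Fact 2.3 to the clean sample, with a union bound over $w$.

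Markov's inequality gives $P_0(\ell>T)\le\epsilon$. The observed fraction is therefore at most $2\epsilon+2\eta+\epsilon$, which proves (1).

For (2), let $\mathcal I$ be the uncorrupted indices. Integrate $P_N\le2P_0+2\eta$ over the sets $\{\Psi(|v\cdot g|/\sigma)>u\}$ for $0\le u\le2^m/\epsilon$. This gives (6).

For the last two claims, clipping changes the population value by at most
$$\mathcal R\big((\ell-M)_+\mathbb 1\{\ell>T\}\big)\le\sigma\omega.$$
Let $S(u)=P_0(\ell>u)$, and let $\hat S(u)$ be the corresponding observed fraction. Then $|\hat S-S|\le\sqrt{\eta S}+2\epsilon$. By Fact 2.2, it remains to bound
$$\sup_q\int_0^T|H_q(\hat S(u))-H_q(S(u))|\,du.\tag{8}$$
Concavity gives $|H_q(\hat S)-H_q(S)|\le H_q(|\hat S-S|)$. If $\eta\le\epsilon^2$ or $S\le\epsilon$, the integrand is thus at most $3h$. This proves (3).

In the setting of (4), consider $u$ with $S=S(u)>\epsilon$. Concavity also gives $|H_q(S')-H_q(S)|\le|S'-S|\,H_q(S)/S$ for all $S'$. So the integrand is at most $2h+h(S)\sqrt{\eta/S}$. For an event $A$ of probability $S$, test (2) with $Z=S^{-1/k}\mathbb 1_A/\sqrt k$ and $s=\sqrt{\epsilon/S}\,\mathbb 1_A$. This yields
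$$h(S)\sqrt{\epsilon/S}\le\sqrt k\,\gamma\,S^{1/k}\le\sqrt k\,\gamma\min\{1,\sigma/u\}.$$
Since $T\le\sigma/\epsilon$, the quantity (8) is at most $3Th+\sqrt{k\eta/\epsilon}\,\sigma\gamma\ln(e/\epsilon)\le3\Delta_0+\sigma\gamma$. ∎

**Proposition 4.2.** *Suppose the conclusions of parts 1 and 2 of Lemma 4.1 hold, together with that of part 3 or part 4. Then $F(\hat w)-F(w^*)=O(\Delta)$ and $|\hat F(\hat w)-F(\hat w)|\le4\Delta$.*

*Proof.* Fix an iteration $j$ and put $v=w_j-w^*$, so $|v|\le2$. Abbreviate $g_i=g(w_j;\xi_i)$ and $r_i=r(w_j;\xi_i)$. Let $B$ contain the indices where $v\cdot g_i$ is clipped or $\ell(w^*;\xi_i)>T$. Then $|B|\le10\epsilon N$. We claim that
$$[v\cdot g_i]+v\cdot r_i\ \ge\ \bar\ell_i(w_j)-\bar\ell_i(w^*)-3T\,\mathbb 1\{i\in B\}.$$
Outside $B$ this follows from convexity. On $B$, the left side is at least $-2T$ and $\bar\ell_i(w_j)-\bar\ell_i(w^*)\le T$.

Multiply by $q_i$ and average. The weights are optimal for $\bar\ell(w_j)$ and feasible for $\bar\ell(w^*)$, so
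$$\mu(v)+v\cdot\mathbb E_N[qr]\ \ge\ \hat F(w_j)-\hat F(w^*)-30Th.$$
Proposition 3.8 and Lemma 4.1 now give
$$F(w_j)-F(w^*)\le z_j\cdot(w_j-w^*)+C\Delta.$$
Proposition 3.8 also gives $|z_j|\le T+C\Delta\le C'\Delta/\epsilon$. By Fact 2.4 and $|w_j-u_j|\le\epsilon$,
$$\frac1J\sum_jz_j\cdot(w_j-w^*)\le\Big(\frac3{\sqrt J}+\epsilon\Big)\max_j|z_j|=O(\Delta).$$
Some iterate therefore has excess risk $O(\Delta)$. Selecting by $\hat F$ loses at most $8\Delta$. ∎

*Proof of Theorem 3.2(a) and (c).* For (c), run Algorithm 2 with the sample size for $\eta=2^{-m}\epsilon^2$. For moments and $\rho=0$, use $\eta=2^{-m}\epsilon/\ln^2(e/\epsilon)$ instead, noting that $2^m\ge k$.

For (a), take $\eta=\epsilon^2$ and minimize $\hat F$ over all of $\mathcal N$. Lemma 4.1(3) and the Lipschitz bound on $F$ give excess risk $O(\Delta_0)$.

If $\rho>0$, apply these procedures to each instance in Lemma 3.4, with failure probability $\tau/|\Lambda|$. Return the solution with the smallest value of $\lambda\rho^p+\hat F$. (For $p=\infty$ there is only one instance.) Finally, $\Delta_0=\mathrm{Stat}$ and $\Delta=\mathrm{Comp}$. ∎

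### 4.2 Lower Bounds

Let $\mathcal W$ be the unit ball. The instances for $\omega$ and $\gamma$ use the least absolute deviation loss $|y-w\cdot x|$. When $\rho>0$, we place their data in the immovable coordinate of $\xi$, so that transport has no effect.

*Proof of Theorem 3.2(b).* By (4), there is $Z\ge0$ with $\|Z\|_\Psi\le\sigma/2$, $\Pr[Z\ne0]\le\epsilon/10$ and $\mathcal R(Z)\ge\sigma\omega/40$. Let $P_\pm$ be the law of $(x,y)=(Ze_1,\pm Z)$. Assumption 3.1 holds, and
$$F_\pm(w)=(1\mp w_1)\,\mathcal R(Z).$$

For the transport term, take $x\in\mathbb R$, $y\in\{0,\pm1\}$ and $\ell=\frac\zeta2|xy|(1-yw_1)$. Under $P_\pm$, let $x=0$. Let $y=\pm1$ with probability $\epsilon/10$, and $y=0$ otherwise. Assumption 3.1 holds with $b=g$. By Hölder's inequality, the best shift spreads the transport budget evenly over the samples with $y\neq0$. Hence
$$F_\pm(w)=\tfrac12(1\mp w_1)\,\zeta\rho\,h(\epsilon/10)^{1-1/p},\qquad h(\epsilon/10)\ge h/10.$$

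In either construction, with probability at least $0.9$ the adversary can replace every nonzero sample by zero. On the all-zero sample, one of the events $\hat w_1\le0$ and $\hat w_1\ge0$ has probability at least $1/2$. Choose the sign for which that event is an error, and choose the construction with the larger gap. ∎

For part (d), we need a law that puts most of its mass at one point and still matches three Gaussian moments.

**Lemma 4.3.** *For $0<s\le1$, there is a distribution $A_s=(1-s^2)\delta_s+s^2B_s$, supported in $[-7s^{-3},7s^{-3}]$, whose first three moments are $0,1,0$.*

*Proof.* Put $u=-(1-s^2)/s$ and $\kappa=-(1-s^2)s-u^3-3u$, so that $|\kappa|\le5s^{-3}$. The roots of $z^2=\kappa z+1$ have opposite signs and magnitude at most $|\kappa|+1$. Let $Y$ be supported on them with mean zero. The equation gives $\mathbb EY^2=1$ and $\mathbb EY^3=\kappa$. Let $B_s$ be the law of $u+Y$. The three moments of $A_s$ are
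$$(1-s^2)s+s^2u=0,\qquad(1-s^2)s^2+s^2(u^2+1)=1,\qquad(1-s^2)s^3+s^2(u^3+3u+\kappa)=0.\ ∎$$

*Proof of Theorem 3.2(d).* The pairs $P_\pm$ above are within total variation distance $\epsilon$ of a common point mass. So the bound $\Omega(\mathrm{Stat})$ also holds for statistical query algorithms. It remains to prove the bound $\Omega(\sigma\gamma)$ when $\gamma\ge\omega$. By scaling, assume $\sigma=5$.

**The instance.** Choose $(Z,s)$ feasible in the definition of $\gamma$, with $\mathcal R(Zs)\ge3\gamma/4$. The constant $\sqrt\epsilon$ is admissible, so $\sqrt\epsilon\,\mathcal R(Z)\le\gamma$. Set $Z=s=0$ wherever $s<\sqrt\epsilon/4$. After this change, $\mathcal R(Zs)\ge\gamma/2$.

Let $\nu=\epsilon/48$. For a unit vector $v$, define the clean distribution $P_v$ by drawing $(Z,s)$ and setting
$$y=Zs,\qquad x=Z\tilde x,\qquad v\cdot\tilde x=\sqrt{1-\nu^2}\,s+\nu G.$$
On $v^\perp$, the vector $\tilde x$ is an independent standard Gaussian. Given $(Z,s)$, every unit marginal of $\tilde x$ is Gaussian, with absolute mean and variance at most $1$. So the marginals of $x$ have norm at most $\|Z\|_\Psi+\|ZG\|_\Psi\le3$, and the loss has norm at most $5$. Assumption 3.1 holds.

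**A good solution reveals $v$.** At $w=v$ the loss is at most $\nu(Z+Z|G|)$. By (4),
$$F(v)\le3\nu\,\omega(1)\le\omega/8\le\gamma/8.$$
If $w\cdot v\le1/2$, then $\mathbb E[\,|y-w\cdot x|\mid Z,s]\ge Zs/2$. Fact 2.2 gives $F(w)\ge\gamma/4$. Every such $w$ has excess risk at least $\gamma/8$.

**The corruption.** When $s>0$, draw $v\cdot\tilde x$ instead as $\sqrt{1-\nu^2}\,A+\nu G$ with $A\sim A_s$. When $s=0$, let it be standard normal, which has no effect on $(x,y)$. The law of $(x,y)$ changes by at most $\mathbb Es^2\le\epsilon$ in total variation.

We may allow the algorithm to query the whole triple $(Z,s,\tilde x)$. Let $D_v$ be its corrupted law. Let $D_0$ be its law when $\tilde x$ is an independent standard Gaussian.

**Correlations.** Let $\mathrm{he}_j$ be the orthonormal Hermite polynomials, and put $\varphi_v=dD_v/dD_0-1$. Then
$$\varphi_v=\sum_{j\ge4}c_j(s)\,\mathrm{he}_j(v\cdot\tilde x),\qquad c_j(s)=(1-\nu^2)^{j/2}\,\mathbb E_{A\sim A_s}\mathrm{he}_j(A),$$
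with $c_j(0)=0$. The terms $j=1,2,3$ vanish by Lemma 4.3. Consequently,
$$\mathbb E_{D_0}[\varphi_v\varphi_{v'}]=\sum_{j\ge4}\mathbb E[c_j(s)^2]\,(v\cdot v')^j.$$

All atoms $z$ of the laws $A_s$ in use satisfy $1+|z|\le L$, where $L=O(\epsilon^{-3/2})$. The three-term recurrence gives $|\mathrm{he}_j(z)|\le(1+|z|)^j$, so $|c_j(s)|\le L^j$. Mehler's formula,
$$\sum_jr^j\mathrm{he}_j(z)^2=(1-r^2)^{-1/2}e^{rz^2/(1+r)},$$
with $r=1-\nu^2$ gives $\mathbb E_{D_0}[\varphi_v^2]\le\chi:=e^{L^2/2}/\nu$.

Put $\theta=d^{-1/2+\delta/4}$ and $\tau_0=d^{-1+\delta}$. Hoeffding's inequality for random sign vectors gives a set $\mathcal V$ of $\lfloor\exp(d^{\delta/2}/4)\rfloor$ unit vectors whose pairwise inner products have magnitude at most $\theta$. Our lower bound on $d$ ensures that, for distinct $v,v'\in\mathcal V$,
$$|\mathbb E_{D_0}[\varphi_v\varphi_{v'}]|\le2(L^2\theta)^4\le\tau_0^2/2.$$

**Counting queries.** For a query $f$, suppose $n$ directions in $\mathcal V$ satisfy $|\mathbb E_{D_v}f-\mathbb E_{D_0}f|>\tau_0$. Sum the corresponding functions $\varphi_v$ with matching signs. Cauchy–Schwarz gives
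$$n^2\tau_0^2\le n\chi+n^2\tau_0^2/2.$$
Hence $n\le2\chi/\tau_0^2\le\exp(d^{\delta/2}/16)$, again by the bound on $d$.

Fix the algorithm's randomness and answer every query according to $D_0$. These answers are valid for all but $\exp(d^{\delta/2}/8)$ directions. The resulting output $\hat w$ has $\hat w\cdot v>1/2$ for at most eight directions. Indeed, $n$ such directions satisfy $n^2/4\le n+n^2\theta$, and $\theta\le1/8$.

The algorithm therefore has excess risk at least $\gamma/8$ for at least $90\%$ of $\mathcal V$. Averaging over its randomness gives one direction on which this happens with probability at least $0.9$. ∎

### 4.3 Application to Regularized Problems and Wasserstein-2 Regression

For problems without a transport step, the proofs use only $\mathbb Eq\le1$ in place of $\mathbb Eq=1$. They also accommodate a known continuous convex regularizer $\psi$, provided one can project onto its sublevel sets.

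To see the latter, note that $0\le F\le\sigma\omega(1)$. A minimizer of $F+\psi$ thus has $\psi\le\min\psi+\sigma\omega(1)$. Run Algorithm 2 on $O(1/\epsilon)$ sublevel sets, with levels spaced by $\epsilon\sigma\omega(1)\le2\sigma\omega$. Selecting by $\hat F+\psi$ gives excess risk $O(\sigma(\omega+\gamma))$.

Consider least squares over a Wasserstein-2 ball of radius $\rho$. The square root of its worst-case loss is
$$\big(\mathbb E(y-w\cdot x)^2\big)^{1/2}+\rho|w|.\tag{9}$$
This is a regularized least absolute deviation problem with $\mathcal Q=\{q\ge0:\mathbb Eq^2\le1\}$. Hölder's inequality gives $\omega,\gamma\le\epsilon^{1/2-1/k}$, which proves the following.

**Corollary 4.4.** *Fix $k>2$. Suppose $y$ and all unit marginals of $x$ have $k$-th moment at most $\sigma^k$. Then (9) can be minimized over the unit ball to error $O(\sigma\epsilon^{1/2-1/k})$, with high probability, in polynomial time from $\widetilde O(d/\epsilon)$ $\epsilon$-corrupted samples.*

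For $k=2$, the first construction in Section 4.2 forces error at least $\sigma/2-\rho$ for every $\epsilon>0$. The adaptation to (9) sketched in [LDD25] therefore needs more than a covariance bound to have vanishing error.

## 5 Additional Related Work

**DRO with outliers.** Nietert, Goldfeld and Shafiee [NGS23] build the contamination into the ambiguity set and obtain dimension-dependent bounds. Mulumudi et al. [MMAR26] study statistical rates for CVaR under heavy tails and contamination. Shapiro and Li [SL26] show that law-invariant coherent risk measures are not statistically robust. Ambiguity sets that combine reweighting and transport are studied on clean data in [BS26].

**Robust estimation.** Descent with robust gradient estimates goes back to [DKK+19, PSBR20]. The modulus $\omega$ is a risk-weighted form of resilience [SCV18]. Gaussian rounding of a filtering program appears in [DL22, DKP20], and filtering by the sum of the top eigenvalues appears in [CMY20]. Treating a few high-variance directions separately appears in [DKK+18]. Lemma 3.6 is an instance of Kalton's theorem that scalar quasi-linear maps on Hilbert space are close to linear [Kal78]. With more samples and certifiable moments, sum-of-squares methods beat $\sqrt\epsilon$ for mean estimation [KSS18, DHPT25].

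**Statistical query lower bounds.** Our counting argument follows [FGR+17]. Hiding a moment-matched direction is due to [DKS17], and its label-conditional form for regression is due to [DKS19]; see also [ABCS26]. What is new here is the family of instances built from the extremizers in (2), which matches the algorithm for every ambiguity set and tail class.

## 6 Conclusion

For general convex losses, the two moduli in (2) and one transport term determine the minimax error of data-contaminated DRO and its statistical query threshold. The computational lower bound concerns statistical query algorithms with subquadratic sample size. The best efficient rate with a larger polynomial number of samples remains open.

## Appendix A: Evaluating the Rates

Below, $A$ is an event of probability $\epsilon$.

**CVaR.** Here $q\le1/\alpha$. Jensen's inequality gives $\omega\le\epsilon\Psi^{-1}(1/\epsilon)/\alpha$, and a constant $Z$ on $A$ attains this bound. For $k\ge2$, let $1/r=1/2-1/k$. Then
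$$\mathbb E[qZs]\le\|q\|_r\|Z\|_k\|s\|_2\le\alpha^{-1/2-1/k}\sqrt\epsilon\,\|Z\|_k.$$
Equality holds when $q$, $Z$ and $s$ are multiples of the indicator of one event of probability $\alpha$. Hence $\gamma=\alpha^{-1/2-1/k}\sqrt\epsilon/\|G\|_k$.

For subgaussian tails, $\|ZG\|_\Psi\asymp\|Z\|_\infty$, because $\mathbb Ee^{z^2G^2}=\infty$ for $z^2\ge1/2$. The same calculation with $k=\infty$ gives $\gamma\asymp\sqrt{\epsilon/\alpha}$.

**Wasserstein balls.** Take $\alpha=1$ above and use $h=\epsilon$.

**Cressie–Read balls.** These have the form $\{\|q\|_\beta\le K\}$ with $K>1$, and $\beta=2$ is the $\chi^2$ case. Hölder's inequality gives $\mathbb E[qZs]\le K\|Z\|_k\|s\|_{1/a}$. The last factor is at most $\epsilon^a$ for admissible indicators, and at most $\epsilon^{\min\{a,1/2\}}$ for all admissible $s$.

For the lower bound on $\omega$, take $Z=\epsilon^{-1/k}\mathbb 1_A$, and let $q$ be $(K-1)\epsilon^{-1/\beta}\mathbb 1_A$ plus a normalizing constant. Constant choices of $q$, $Z$ and $s$ give $\gamma\ge\sqrt{\epsilon/k}$.

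**Kullback–Leibler balls of radius $\rho'$.** The entropy inequality gives $\mathcal R(X)\le(\rho'+\ln\mathbb Ee^{\lambda X})/\lambda$. If $\|Z\|_\Psi\le1$, then $\mathbb Ee^{Z^2}\le e$, and Cauchy–Schwarz gives $\mathbb Ee^{\lambda Z\mathbb 1_A}\le1+\sqrt{e\epsilon}\,e^{\lambda^2/2}$. Taking $\lambda^2=\ln(e/\epsilon)$ shows $\omega=O(1/\sqrt{\log(e/\epsilon)})$.

For the lower bound, put $\pi=\rho'/\ln(1/\epsilon)$ and $q=1-\pi+\pi\mathbb 1_A/\epsilon$. This $q$ is feasible by convexity, so $h\ge\pi$, and (4) gives the matching estimate.

Finally, every admissible $s$ satisfies $s\le\sum_{j\ge0}2^{-j}\mathbb 1\{s>2^{-j-1}\}$. For any ambiguity set and tail class, Markov's inequality therefore gives
$$\gamma(\epsilon)\le2\sum_{j\ge0}2^{-j}\,\omega(\min\{1,4^{j+1}\epsilon\}).$$
For Kullback–Leibler balls the sum is $O(\omega)$. The same bound shows that there is no gap whenever $\omega(u)\asymp u^a$ with $a<1/2$.
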